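# Cross-Entropy Can Need Features That the Spectrum Discards

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can the next token be predicted from the top singular directions of a teacher's logit operator? Lee's bounded-logit reduction shows that they come within a constant factor of the best bounded width-$k$ student, provided the truncated SVD also has bounded logits. We study what remains without this proviso, for teachers whose logits are bounded and exactly linear in the dictionary. If a bounded width-$k$ student has excess cross-entropy $\rho$, then the top $w\ge 2k$ singular directions admit a linear readout with excess $O(\rho+\sqrt{k\rho/\log w})$. For $w\le\exp(ck^{1/3})$ and $1/w\le\rho\le1$, we construct teachers on which the excess is $\Omega(\min\{1,\sqrt{k\rho/\log w}\})$, so the rate is exact in this range. The constants depend only on the logit bound. The lower bound covers every linear bottleneck built from features with positive commonness-times-usefulness score. On related teachers, such bottlenecks barely improve on uniform guessing up to width $\exp(c\sqrt k/\log k)$, although width $k$ reproduces every logit to any fixed accuracy. When the readout's expected largest absolute logit is held bounded, the worst-case width needed for fixed accuracy is $\exp(\Theta(k))$.

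## 1. Introduction

A softmax model with a narrow hidden layer must discard most directions of its feature space. Under squared loss, the best directions to keep are singular vectors [2, 3]. Under cross-entropy there is no comparable formula [4, 5], and it is natural to use the singular vectors anyway. How much does this cost?

Lee [1] gives an answer for a teacher with logits $\eta_*=C\phi$, where $\phi$ is a feature dictionary with second moment $\Sigma$. On bounded logits, cross-entropy is comparable to the Frobenius error in approximating $T=C\Sigma^{1/2}$. This singles out the top-$k$ right singular subspace of $T$. In orthogonal coordinates it ranks features by the product of commonness and usefulness.

The passage from this comparison to the cross-entropy optimum uses one further hypothesis: the rank-$k$ truncation of $T$ must itself produce bounded logits [1, Theorem H.2 and Corollary J.1]. Boundedness of the teacher does not imply this. A truncation can place one large logit in each context, which costs almost nothing in Frobenius norm and dominates the softmax. One might hope to remove the hypothesis by refitting the readout or by keeping more directions.

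We determine how far these repairs go. Let $\rho_k$ be the excess risk of the best bounded width-$k$ student, and let $\mathcal S_w$ be the excess risk of the best linear readout from the top $w$ singular directions. Over bounded teachers that are exactly linear in the dictionary,

$$\sup_{\rho_k\le\rho}\ \mathcal S_w\ \asymp\ \min\Big\{1,\sqrt{\frac{k\rho}{\log w}}\Big\}\qquad\text{for } 2k\le w\le e^{ck^{1/3}},\quad \tfrac1w\le\rho\le1 .$$

The constant-factor guarantee becomes a square-root guarantee, and extra width helps only through its logarithm. The vocabulary size does not appear.

The lower bound applies to every width-$w$ student that is a linear function of the teacher's logits. In Lee's orthogonal coordinates, these are exactly the students that use only features of positive score. The good width-$k$ student in our examples relies on features of score zero. Under squared loss such features are never needed.

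The upper bound smooths the token embeddings through a Gaussian channel, following an idea from stochastic localization [14, 15]. The lower bound compares a sequence of traces, as in Enflo's work on the approximation property [13]. Appendix A describes these sources and the closest earlier bounds.

## 2. Mathematical setup

We use the model of [1]. Contexts $X$ are random, the vocabulary has $n$ tokens, and

$$G=\{z\in\mathbb R^n:\mathbf 1^\top z=0\},\qquad K_B=\{z\in G:\|z\|_\infty\le B\}.$$

The dictionary $\phi(X)\in\mathbb R^m$ has $\Sigma=\mathbb E[\phi\phi^\top]\succ0$. **Throughout, a teacher is a map $\eta_*=C\phi$ with values in $K_B$.** Constants $c_B,C_B>0$ depend only on $B$ and may change between lines.

Write $\mathrm{KL}(\eta,z)$ for $\mathrm{KL}(\mathrm{softmax}(\eta)\,\|\,\mathrm{softmax}(z))$. A *width-$k$ student* is $\widehat\eta=M\phi$ with $\mathbf 1^\top M=0$ and $\operatorname{rank}M\le k$. Its cross-entropy exceeds the Bayes risk by

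$$\mathcal L(\widehat\eta)=\mathbb E\,\mathrm{KL}(\eta_*(X),\widehat\eta(X)).$$

A student is *admissible* if its logits lie in $K_B$ almost surely. Its *mean peak* is $\mathbb E\|\widehat\eta(X)\|_\infty$. Define

$$\rho_k:=\min\{\mathcal L(\widehat\eta):\widehat\eta\text{ admissible of width }k\}.$$

The minimum exists by compactness, and $\rho_0$ is the excess risk of uniform guessing.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $T=C\Sigma^{1/2}$. Let $V_w$ hold the top $w$ right singular vectors, omitting any with singular value zero and breaking ties arbitrarily. The *spectral representation* is $h_w=V_w^\top\Sigma^{-1/2}\phi$, and

$$\mathcal S_w:=\inf_{W:\ \mathbf 1^\top W=0}\mathcal L(Wh_w).$$

The readout $W$ is not required to give bounded logits.

A student is *logit-linear of width $w$* if it equals $\Theta\eta_*$ with $\operatorname{rank}\Theta\le w$. Each coordinate of $h_w$ is a linear function of $\eta_*$, so every readout of $h_w$ is logit-linear. Reduced-rank regression [3] also gives logit-linear students, for any fixed positive definite output metric and any positive context weights.

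## 3. Final-layer risk of the spectral subspace

If the rank-$k$ truncated SVD is admissible, the argument of [1] gives $\mathcal S_k\le C_B\rho_k$. Our first result needs no such assumption.

**Theorem 3.1 (Guarantee without an admissible truncation).** *For every teacher, every $k\ge1$ and every $w\ge2k$,*

$$\mathcal S_w\le C_B\Big(\rho_k+\sqrt{\frac{k\rho_k}{\log w}}\Big),\qquad\qquad \mathcal S_k\le C_B\sqrt{k\rho_k}.$$

Appendix C contains the proof. The next theorem shows that the factor $k$, the square root and the logarithm are all correct.

**Theorem 3.2 (Matching example).** *Let $2k\le w\le\exp(c_Bk^{1/3})$ and $1/w\le\rho\le1$. There is a teacher with finitely many contexts and $n\le w^5$ tokens such that $\rho_k\le\rho$, while every logit-linear student of width $w$ satisfies*

$$\mathcal L\ \ge\ c_B\min\Big\{1,\sqrt{\frac{k\rho}{\log w}}\Big\}.$$

*Moreover, $\Sigma=I$, the columns of $C$ are pairwise orthogonal, and $\sum_{i>k}s_i^2\le C_B\,s_k^2/w$.*

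Appendix D contains the proof. The last sentence places the example in the orthogonal-coordinate regime of [1], with a spectral gap much larger than the whole tail. At $\rho=(\log w)/k$, the optimal width-$k$ excess risk tends to zero while $\mathcal S_w$ stays bounded below. At $\rho=1/w$, the ratio $\mathcal S_w/\rho_k$ is at least $c_B\sqrt{kw/\log w}$.

Call a deterministic map from $(C,\Sigma)$ to a matrix $A\in\mathbb R^{w\times m}$ a *second-moment rule*. Its risk is the excess risk of the best linear readout from $A\phi$.

**Corollary 3.3 (Exact worst-case rate).** *In the range of Theorem 3.2, the supremum of $\mathcal S_w$ over teachers with $\rho_k\le\rho$ is of order $\min\{1,\sqrt{k\rho/\log w}\}$, up to factors depending only on $B$. Every second-moment rule has worst-case risk of at least this order.*

In this range, then, Lee's subspace is minimax optimal among rules that use the same information, up to constants.

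## 4. Exponential widths and loss of all signal

Logit-linear students can remain useless beyond the range of Theorem 3.2. Put $\Delta_B=B\tanh B-\log\cosh B>0$.

**Theorem 4.1 (No gain over uniform guessing).** *Fix $B,L>0$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $k$ and for each class below, some teacher has the following properties. An admissible width-$k$ student matches every logit in every context to within $\varepsilon$; $\rho_0\ge\Delta_B/2$; and every student in the class has $\mathcal L\ge\rho_0-\varepsilon$.*

*(a) Logit-linear students of width at most $\exp(c\sqrt k/\log k)$.*

*(b) Logit-linear students of width at most $\exp(ck)$ and mean peak at most $L$.*

**Theorem 4.2 (Exponential width suffices).** *For every teacher, every $k\ge1$ and every $w\ge2k$, some linear readout of $h_w$ has mean peak at most $10B$ and*

$$\mathcal L\le C_B\big(\rho_k+\sqrt{k/\log w}\big).$$

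These are proved in Appendices D and C, respectively. Fix $L\ge10B$ and a small $\varepsilon$. For readouts of mean peak at most $L$, the spectral width needed to guarantee $\mathcal L\le C_B\rho_k+\varepsilon$ is therefore $\exp(\Theta(k))$. For unrestricted readouts we only locate it between $\exp(c\sqrt k/\log k)$ and $\exp(O(k))$.

## 5. Conclusion

The hypothesis that the truncated SVD has bounded logits cannot be dropped from the constant-factor guarantee. For bounded teachers in an exact dictionary, the guarantee that survives is $O(\rho_k+\sqrt{k\rho_k/\log w})$. No second-moment rule improves on it in the range of Theorem 3.2.

The examples also qualify the commonness-times-usefulness law. A feature with no effect on the teacher's logits can be essential to a narrow student, because it lets the student avoid logit spikes that compression would otherwise create.

## Impact Statement

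This work is mathematical. It concerns worst-case limits of spectral compression and makes no empirical claim about deployed models.

## References

[1] S. H. Lee. Cross-entropy induces linear representations. *ICML Workshop on Connecting Low-rank Representations in AI*, 2026.

[2] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1936.

[3] A. J. Izenman. Reduced-rank regression for the multivariate linear model. *Journal of Multivariate Analysis*, 1975.

[4] M. Collins, S. Dasgupta, and R. E. Schapire. A generalization of principal components analysis to the exponential family. *NeurIPS*, 2001.

[5] A. J. Landgraf and Y. Lee. Dimensionality reduction for binary data through the projection of natural parameters. arXiv:1510.06112, 2015.

[6] B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi, and S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.

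[7] G. Conangla Planes. How much rank does LoRA need? Rank-error bounds for transformer attention. arXiv:2608.26052, 2026.

[8] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. *ICML*, 2017.

[9] D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: Offline and online. *STOC*, 2023.

[10] T. Oikhberg and M. Ostrovskii. Dependence of Kolmogorov widths on the ambient space. arXiv:1205.0095, 2012.

[11] A. Pełczyński and H. P. Rosenthal. Localization techniques in $L^p$ spaces. *Studia Mathematica*, 1975.

[12] T. Figiel, W. B. Johnson, and G. Schechtman. Factorizations of natural embeddings of $l_p^n$ into $L_r$, I. *Studia Mathematica*, 1988.

[13] P. Enflo. A counterexample to the approximation problem in Banach spaces. *Acta Mathematica*, 1973.

[14] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

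[15] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.

[16] B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 2011.

[17] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[18] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 1992.

[19] G. D. Forney. *Concatenated Codes*. MIT Press, 1966.

## A. Extended related work

**Cross-entropy and logit distance.** Lee [1] is the closest work. Nielsen et al. [6] also compare KL divergence with logit distance, under a lower bound on probabilities. Conangla Planes [7] uses global softmax inequalities to bound low-rank attention error. These arguments compare the two losses pointwise. Without bounded student logits, a pointwise upper bound must use the unnormalized Euclidean error, whose square can be of order $n\rho_k$. Theorem 3.1 avoids this dependence on $n$ by constructing a new readout.

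**Exponential-family PCA.** Collins et al. [4] fit a free low-rank matrix of natural parameters. Landgraf and Lee [5] instead project the saturated parameters linearly. Theorems 3.2 and 4.1 separate the softmax versions of these two approaches.

**Subset selection and approximation properties.** Restricting a low-rank approximation to the span of the data is known to cost a power of $k$ in non-Euclidean norms. See [8, 9] for column subset selection and [10] for Kolmogorov widths. The uniform approximation property [11, 12] asks for bounded finite-rank operators that fix a given subspace, and exponential-type ranks occur there too. Theorems 4.1(b) and 4.2 are cross-entropy analogues of that phenomenon. Such norm bounds do not settle the case of unrestricted readouts, since a softmax ignores an isolated spike of height well below $\log n$.

**Borrowed tools.** The Gaussian channel comes from [14, 15], and the identity in Lemma B.2 is a form of Tweedie's formula [16]. Correcting an operator so that it fixes a subspace is a standard device in the study of approximation properties. Telescoping traces go back to [13]. Small-bias sets [18] and concatenated codes [19] are classical.

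**Position of this work.** Our contributions are the matching rate of Section 3 and the lower bound for unrestricted readouts in Theorem 4.1(a). We know of no earlier version of either.

## B. Preliminary lemmas

For $z\in\mathbb R^n$ write $\langle z\rangle=\frac1n\sum_yz_y$, $|z|^2=\langle z^2\rangle$ and $\Phi(z)=\log\langle e^z\rangle$. Scalar functions act coordinatewise. Let $J$ be the orthogonal projector onto $G$. Then $|Jz|\le|z|$ and $\|Jz\|_\infty\le2\|z\|_\infty$. The function $\mathrm{KL}(\eta,\cdot)$ is convex and unchanged by applying $J$.

### B.1. Softmax estimates

**Lemma B.1.** *Let $\|\eta\|_\infty\le B$, $z\in\mathbb R^n$ and $d=z-\eta$.*

1. $\mathrm{KL}(\eta,z)\le\frac12\|d\|_\infty^2$.
2. *If $\|z\|_\infty\le B$, then $\frac12e^{-2B}|Jd|^2\le\mathrm{KL}(\eta,z)\le\frac12e^{2B}|Jd|^2$.*
3. $\mathrm{KL}(\eta,z)\le2e^{2B}\log\langle\cosh d\rangle$.
4. *If $z\in G$, then $0\le\Phi(z)\le e^{2B}\big(1+\mathrm{KL}(\eta,z)\big)$.*

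*Proof.* Let $p=\mathrm{softmax}(\eta)$, so that $e^{-2B}\le np_y\le e^{2B}$. Taylor's formula gives

$$\mathrm{KL}(\eta,z)=\log\mathbb E_pe^d-\mathbb E_pd=\int_0^1(1-t)\operatorname{Var}_{\mathrm{softmax}(\eta+td)}(d)\,dt .$$

This proves part 1. For part 2, use $\operatorname{Var}_q(d)=\min_c\mathbb E_q(d-c)^2$ and the same probability bounds along the segment.

For part 3, Jensen's inequality and the arithmetic–geometric mean inequality give

$$\mathrm{KL}(\eta,z)\le\log\mathbb E_pe^d+\log\mathbb E_pe^{-d}\le2\log\mathbb E_p\cosh d\le2\log\big(1+e^{2B}(\langle\cosh d\rangle-1)\big).$$

Now apply $1+a(x-1)\le x^a$, valid for $a,x\ge1$.

For part 4, Jensen's inequality gives $\Phi(z)\ge0$. Let $q=\mathrm{softmax}(z)$, $x=\log(q/p)$ and $\psi=e^x-1-x\ge0$. Then $\mathbb E_p\psi=\mathrm{KL}(\eta,z)$ and $-x\le1+\psi$. Since $\langle z\rangle=0$,

$$\Phi(z)=\langle-\log(np)-x\rangle\le2B+1+e^{2B}\mathbb E_p\psi .$$

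Finally, $2B+1\le e^{2B}$. □

By part 1, the zero student always has $\mathcal L\le B^2/2$.

### B.2. Gaussian smoothing of token embeddings

**Lemma B.2.** *Let $(u_y)_{y\in Y_0}$ be $n_0$ vectors in $\mathbb R^k$ of norm at most $R$, and let $\sigma>0$. There is a symmetric, positive semidefinite, stochastic matrix $P$ on $Y_0$ with*

$$P_{yy}\le e^{4R^2/\sigma^2}/n_0$$

*such that the residuals $g_y=u_y-\sum_{y'}P_{yy'}u_{y'}$ satisfy*

$$\frac1{n_0}\sum_yF(g_y)\le\mathbb EF(\sigma Z)$$

*for every convex $F:\mathbb R^k\to\mathbb R$, where $Z\sim\mathcal N(0,I_k)$.*

*Proof.* Let $Y$ be uniform on $Y_0$ and independent of $Z$, and set $\Omega=u_Y+\sigma Z$. Define

$$(Pf)_y=\mathbb E\big[\,\mathbb E[f_Y\mid\Omega]\mid Y=y\big].$$

If $\varphi_y$ is the density of $\mathcal N(u_y,\sigma^2I)$ and $\bar\varphi$ is the average of these densities, then $P_{yy'}=n_0^{-1}\int\varphi_y\varphi_{y'}/\bar\varphi$. This is a Gram matrix with nonnegative entries and row sums one. Convexity of $1/x$ gives

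$$n_0P_{yy}\le\frac1{n_0}\sum_{y'}\int\frac{\varphi_y^2}{\varphi_{y'}}=\frac1{n_0}\sum_{y'}e^{\|u_y-u_{y'}\|_2^2/\sigma^2}\le e^{4R^2/\sigma^2}.$$

We have $\mathbb E[u_Y\mid\Omega]=\Omega-\sigma\mathbb E[Z\mid\Omega]$ and $\mathbb E[\Omega\mid Y]=u_Y$. Hence $g_Y=\mathbb E[\,\mathbb E[\sigma Z\mid\Omega]\mid Y]$. Two applications of Jensen's inequality finish the proof. □

### B.3. Small-bias characters

**Lemma B.3.** *If $1\le k<2^\ell$, there are $k$ distinct nontrivial characters of $\mathbb F_2^\ell$ whose average $b$ satisfies*

$$b(0)=1,\qquad\max_{y\ne0}|b(y)|\le3\sqrt{\ell/k},\qquad 2^{-\ell}\sum_yb(y)^2=1/k .$$

*Proof.* Sample the characters without replacement. For $y\ne0$, the mean of $b(y)$ is $-1/(2^\ell-1)$, which has magnitude at most $1/k$. Hoeffding's inequality [17] bounds the probability that an average of $k$ such signs deviates from its mean by more than $s$ by $2e^{-ks^2/2}$, also without replacement. Take $s=2\sqrt{\ell/k}$ and use $2^{\ell+1}e^{-2\ell}<1$. The last identity is Parseval's. □

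## C. Constructing a readout from the spectral subspace

Fix an admissible width-$k$ student $\bar\eta=M\phi$ with excess risk $\rho_k$. Put

$$d_0=\eta_*-\bar\eta,\qquad\gamma=\mathbb E|d_0|^2 .$$

Then $\|d_0\|_\infty\le2B$, and $\gamma\le2e^{2B}\rho_k$ by Lemma B.1(2).

**The discarded logits.** For $w\ge k$, let $\zeta(x)$ be the component of $\eta_*(x)$ orthogonal to the left singular vectors corresponding to $V_w$. Then $\eta_*-\zeta$ is linear in $h_w$. Hence $J\Theta(\eta_*-\zeta)$ is a readout of $h_w$ for every matrix $\Theta$.

We have $\mathbb E[\eta_*\eta_*^\top]=TT^\top$, and the Eckart–Young theorem gives $\sum_{i>k}s_i^2\le\|T-M\Sigma^{1/2}\|_F^2=n\gamma$. Therefore

$$\mathbb E|\zeta|^2\le\gamma,\qquad\text{and}\qquad\mathbb E[\zeta\zeta^\top]\preceq\frac{2n\gamma}{w}I\quad\text{if }w\ge2k. \tag{1}$$

If $\gamma=0$, the teacher is itself a readout and there is nothing to prove. Assume $\gamma>0$.

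**Trimming.** Let $\Pi$ project orthogonally onto the column space of $M$. Write $\Pi_{yy'}=u_y^\top u_{y'}/n$ with $u_y\in\mathbb R^k$. For $z\in\mathbb R^n$ put $\hat z=\frac1n\sum_yz_yu_y$. Then

$$(\Pi z)_y=u_y^\top\hat z,\qquad\|\hat z\|_2\le|z|,\qquad\frac1n\sum_y\|u_y\|_2^2\le k .$$

For $\theta\in(0,\frac12]$ let $Y_0=\{y:\|u_y\|_2^2\le k/\theta\}$. This set omits at most $\theta n$ tokens. Let $I_0$ be its coordinate projector.

**Smoothing.** Suppose $w\ge2k$. Apply Lemma B.2 on $Y_0$ with

$$\sigma^2=\frac{8k}{\theta\log w},$$

and extend $P$ and $g$ by zero. Then $0\preceq P\preceq I$, $\|Pz\|_\infty\le\|z\|_\infty$, $P_{yy}\le2\sqrt w/n$ and $\operatorname{tr}P\le\sqrt w$. Cauchy–Schwarz gives $(P\zeta)_y^2\le P_{yy}\,\zeta^\top P\zeta$. By (1),

$$\mathbb E\|P\zeta\|_\infty^2\le\frac{2\sqrt w}{n}\cdot\frac{2n\gamma}{w}\cdot\sqrt w=4\gamma. \tag{2}$$

*Proof of Theorem 3.1.* Take

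$$\Theta=P+(I_0-P)\Pi .$$

Since $\Pi\bar\eta=\bar\eta$, we have $\Theta\bar\eta=I_0\bar\eta$. Thus $\Theta(\eta_*-\zeta)-\eta_*=d_1+d_2+d_3$, where

$$d_1=(I_0-I)\bar\eta+(P-I)d_0,\qquad d_2=(I_0-P)\Pi(d_0-\zeta),\qquad d_3=-P\zeta .$$

By convexity, the excess risk is at most $\frac13\sum_{j=1}^3\mathbb E\,\mathrm{KL}(\eta_*,\eta_*+3d_j)$. We bound the three terms separately.

- We have $\|d_1\|_\infty\le4B$ and $\mathbb E|d_1|^2\le2\theta B^2+2\gamma$. Lemma B.1(2), with $13B$ in place of $B$, bounds the first term by $C_B(\theta+\gamma)$.
- We have $(d_2)_y=g_y^\top a$ with $a=\hat d_0-\hat\zeta$, and $\mathbb E\|a\|_2^2\le4\gamma$. Lemma B.2 gives $\log\langle\cosh3d_2\rangle\le\frac92\sigma^2\|a\|_2^2$ in every context. By Lemma B.1(3), the second term is at most $36e^{2B}\sigma^2\gamma$.
- By (2) and Lemma B.1(1), the third term is at most $18\gamma$.

Consequently

$$\mathcal S_w\le C_B\Big(\theta+\gamma+\frac{k\gamma}{\theta\log w}\Big).$$

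Choose $\theta=\sqrt{k\gamma/\log w}$. If this exceeds $\frac12$, use the zero student instead, whose risk is then at most $B^2\theta$. This proves the first bound.

For $w=k$, repeat the argument with $P=0$. The estimate for $d_1$ is unchanged, $d_3=0$, and $\|d_2\|_\infty^2\le(k/\theta)\|a\|_2^2$. Lemma B.1(1) gives $\mathcal S_k\le C_B(\theta+\gamma+k\gamma/\theta)$. Choose $\theta=\sqrt{k\gamma}$, or the zero student if this exceeds $\frac12$. □

*Proof of Theorem 4.2.* Let $\theta=\sqrt{8k/\log w}$, so that $\sigma^2=\theta$. If $\theta>\frac12$, use the zero student. Otherwise take $\Theta=P$. The error before centering is $(P-I)\eta_*-P\zeta$.

The first part has sup norm at most $2B$. On $Y_0$ we have $((I-P)\bar\eta)_y=g_y^\top\hat{\bar\eta}$, with $\|\hat{\bar\eta}\|_2\le B$. Lemma B.2 therefore gives $|(I-P)\bar\eta|^2\le(\sigma^2+\theta)B^2$. Hence

$$\mathbb E|(P-I)\eta_*|^2\le4\theta B^2+2\gamma .$$

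Convexity, Lemma B.1(1)–(2) and (2) now give $\mathcal L\le C_B(\theta+\gamma)$. The mean peak after centering is at most $2(B+2\sqrt\gamma)\le10B$, since $\gamma\le4B^2$. □

## D. Teachers that resist linear compression

### D.1. A trace criterion

Fix a set $Y_0$ of $n_0=\alpha n$ active tokens, with coordinate projector $I_0$. Let $v_1,\dots,v_{k'}$, with $k'\le k$, be zero-sum vectors that take values $\pm1$ on $Y_0$ and vanish elsewhere. Consider matrices $G_0,\dots,G_q$ with

$$G_0=\frac1{k'}\sum_iv_iv_i^\top,\qquad G_q=I_0 .$$

A *link* from $G_{j-1}$ to $G_j$ is a finitely supported random pair $(A_j,f_j)$, consisting of a token set of size at least $ne^{-t_j}$ and a vector, such that

$$\mathbb E\Big[\frac{f_j\mathbf 1_{A_j}^\top}{\#A_j}\Big]=\frac{G_{j-1}-G_j}{n_0}. \tag{3}$$

Choose positive numbers $h_j,\pi_j,\delta$ with $2h_j\|f_j\|_\infty\le B$ always, $2\delta\le B$, and $\sum_{j\ge1}\pi_j\le\frac14$. Define a teacher with the following disjoint types of context.

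| Type | Probability | Teacher logits |
|---|---|---|
| Signal | $\pi_0=\frac34-\sum_{j\ge1}\pi_j$ | $\pm Bv_i$, with uniform $i$ and sign |
| Link $j$ | $\pi_j$ | $h_jJf_j$ |
| Noise | $\frac14$ | $\delta JI_0\xi$, with $\xi$ uniform in $\{\pm1\}^n$ |

The *reference student* equals the teacher on signal contexts and is zero elsewhere. Take the dictionary to be a basis for the span of the coordinate functions of the teacher and of this student. The reference student is then admissible of width $k$.

After whitening and rotating to the right singular vectors, $\Sigma=I$ and $C$ has orthogonal columns. The features with nonzero columns are those of positive score. They span the teacher's coordinate functions.

Let $\Delta=\mathrm{KL}(\pm Bv_i,0)$, which depends on neither $i$ nor the sign. Lemma B.1(2) gives

$$c_B\alpha\le\Delta\le C_B\alpha,\qquad\rho_k\le\tfrac12e^{2B}\Big(\sum_{j\ge1}\pi_jh_j^2\,\mathbb E|f_j|^2+\delta^2\Big). \tag{4}$$

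**Proposition D.1 (Trace criterion).** *Every logit-linear student of width $w$ satisfies $\mathcal L\ge\pi_0\Delta(1-C_B\chi)$, where*

$$\chi=\sum_{j=1}^q\frac{1+t_j+\alpha/\pi_j}{h_j}+\frac1\delta\sqrt{\frac{w}{\alpha n_0}} .$$

*If its mean peak is at most $L$, the $j$th summand may be replaced by $L/(\pi_jh_j)$.*

*Proof.* Write the student's logits as $z=\Theta\eta_*$. We may assume $\Theta=J\Theta J$. We may also assume $\mathcal L\le\Delta\le C_B\alpha$, since otherwise the claim holds. Put $\tau_j=\operatorname{tr}(\Theta G_j)/n_0$.

*Signal contexts.* For $z\in G$ and $p=\mathrm{softmax}(\eta)$,

$$\mathrm{KL}(\eta,z)=\mathrm{KL}(\eta,0)-p^\top z+\Phi(z)\ge\mathrm{KL}(\eta,0)-p^\top z .$$

Let $p_\pm=\mathrm{softmax}(\pm Bv_i)$ and $H=1+\alpha(\cosh B-1)\ge1$. Then $p_+-p_-=2\sinh(B)\,v_i/(nH)$. The average of $p^\top z$ over $i$ and the sign is therefore $\alpha B\sinh(B)\,\tau_0/H$. All other contexts contribute nonnegative excess risk, so (4) gives

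$$\mathcal L\ge\pi_0\Delta\big(1-C_B\max\{\tau_0,0\}\big). \tag{5}$$

*Link contexts.* Here $z=h_j\Theta f_j$. By (3), the average of $z$ over $A_j$ has expectation $h_j(\tau_{j-1}-\tau_j)$. By Jensen's inequality, that average is at most $t_j+\Phi(z)$. The conditional excess risk on these contexts is at most $\mathcal L/\pi_j$. Lemma B.1(4) yields

$$h_j(\tau_{j-1}-\tau_j)\le t_j+e^{2B}(1+\mathcal L/\pi_j)\le C_B(1+t_j+\alpha/\pi_j). \tag{6}$$

The average is also at most $\|z\|_\infty$. Under the mean-peak condition, the left side of (6) is therefore at most $L/\pi_j$.

*Noise contexts.* Here $z=\delta\Theta I_0\xi$. A sum $S$ of weighted independent signs satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality and symmetry then give $\mathbb ES^+\ge(\mathbb ES^2)^{1/2}/(2\sqrt3)$ for its positive part. Applying this to each coordinate,

$$\mathbb E|z^+|\ge|\mathbb Ez^+|\ge\frac{\delta\,\|\Theta I_0\|_F}{2\sqrt{3n}} .$$

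On the other hand, $z^+\le\Phi(z)+(z-\Phi(z))^+$ and $(x^+)^2\le e^x$, so $|z^+|\le\Phi(z)+1$. By Lemma B.1(4), $\mathbb E|z^+|\le1+e^{2B}(1+4\mathcal L)\le C_B$. Since $\Theta I_0$ has rank at most $w$,

$$\tau_q\le\frac{\sqrt w\,\|\Theta I_0\|_F}{n_0}\le\frac{C_B}{\delta}\sqrt{\frac w{\alpha n_0}}. \tag{7}$$

Dividing (6) by $h_j$, summing over $j$ and adding (7) gives $\tau_0\le C_B\chi$. Substitute this in (5). □

*Remark D.2 (Interpretation).* A student that predicts well has $\tau_0$ bounded away from zero. Low rank forces $\tau_q$ to be small. The trace must therefore drop along some link, and the drop produces a logit spike in the contexts of that link.

### D.2. The square-root lower bound

Identify $Y_0$ with $\mathbb F_2^\ell$ and take the $k$ characters of Lemma B.3 as the $v_i$. For uniform $y\in Y_0$, set

$$A_1=\{y\},\qquad f_1=(G_0-I_0)\mathbf 1_{\{y\}} .$$

This is a link from $G_0$ to $I_0$, with

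$$t_1=\log n,\qquad\|f_1\|_\infty\le3\sqrt{\ell/k},\qquad|f_1|^2\le\alpha/k. \tag{8}$$

*Proof of Theorem 3.2.* Fix $a\ge1$ with $11C_B/a\le\frac12$, where $C_B$ is the constant of Proposition D.1. Taking $c_B$ small in the hypothesis forces $k$, and hence $w$, to exceed any prescribed constant depending on $B$. Put $\lambda=\log w\in[1,k]$.

Let $\alpha$ be the largest reciprocal of an integer with

$$\alpha\le\min\big\{1,\ e^{-B}a^{-1}\sqrt{k\rho/\lambda}\big\}.$$

Then $\alpha\ge c_B\min\{1,\sqrt{k\rho/\lambda}\}\ge c_Bw^{-1/2}$, where this constant depends only on $a$ and $B$. Choose $n_0=2^\ell\in[w^4,2w^4)$ and $n=n_0/\alpha$. For large $w$ we have $n\le w^5$ and $\ell\le6\lambda$. Use the link above with

$$h_1=a\lambda,\qquad\pi_1=\frac{\alpha}{4\lambda},\qquad\delta=\frac1w .$$

By (8), $2h_1\|f_1\|_\infty\le6\sqrt6\,a\lambda^{3/2}/\sqrt k$. This is at most $B$ when $\lambda/k^{1/3}$ is below a constant depending on $B$. Also $2\delta\le B$ for large $w$, so the teacher lies in $K_B$.

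By (4) and (8),

$$\rho_k\le\tfrac12e^{2B}\Big(\frac{a^2\lambda\alpha^2}{4k}+\frac1{w^2}\Big)\le\frac\rho8+\frac{e^{2B}}{2w^2}\le\rho .$$

For large $w$,

$$\chi\le\frac{1+5\lambda+4\lambda}{a\lambda}+\frac1{\sqrt{\alpha w}}\le\frac{11}a .$$

Proposition D.1 gives $\mathcal L\ge\Delta/4\ge c_B\alpha$, which is the claimed lower bound.

It remains to check the spectrum. The $v_i$ are orthogonal and $TT^\top\succeq\frac12B^2G_0$, so $s_k^2\ge B^2n_0/(2k)$. The Euclidean distance from the teacher's logits to $\operatorname{span}(v_i)$ is zero on signal contexts, at most $h_1$ on link contexts, and at most $\delta\sqrt{n_0}$ on noise contexts. Hence, for large $w$,

$$\sum_{i>k}s_i^2\le h_1^2+\frac{n_0}{w^2}\le\frac{2n_0}{w^2}\le\frac{2s_k^2}{B^2w}.\qquad\square$$

*Proof of Corollary 3.3.* In the stated range, $\rho\le\sqrt{k\rho/\log w}$. The first assertion follows from Theorems 3.1 and 3.2 and the bound $\mathcal S_w\le B^2/2$.

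For the second, split the dictionary of Theorem 3.2 into its positive-score part $\phi^+$ and its zero-score part $\phi^0$. Append to the context a vector $\xi'$ of $w$ independent uniform signs. For an orthogonal matrix $O$, use the dictionary

$$\big(\phi^+,\ O(\phi^0,\xi')\big).$$

The teacher and the pair $(C,\Sigma)$ do not depend on $O$, and $\rho_k\le\rho$ still holds.

The rule therefore returns a fixed matrix $(A^+,A^0)$. The kernel of $A^0$ has dimension at least that of $\phi^0$. Choose $O$ to map the $\phi^0$ coordinates into this kernel. The selected representation is then $A^+\phi^++A'\xi'$ for some $A'$. By convexity, averaging out $\xi'$ cannot increase the risk of a readout. What remains is a logit-linear student of width $w$, to which Theorem 3.2 applies. □

### D.3. Larger widths

*Proof of Theorem 4.1.* In both parts take $\alpha=1$, $\pi_0=\frac12$ and $\delta=\frac12\min\{\varepsilon,B\}$. Set $h_j=\delta/\beta_j$, where $\beta_j$ is an upper bound on $\|f_j\|_\infty$.

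The reference student is then within $2\delta\le\varepsilon$ of every teacher logit. Also $\Delta=\Delta_B$, and Lemma B.1(1) gives

$$\Delta_B/2\le\rho_0\le\Delta_B/2+\varepsilon/4 .$$

By Proposition D.1, it suffices to make $\chi$ smaller than a constant depending on $B$ and $\varepsilon$. Let $a$ be a large integer depending on $B,L,\varepsilon$, let $k$ be large, and suppose $w\le n/a^2$.

*Part (b).* Use the link of Appendix D.2 with $\ell=\lfloor k/a^2\rfloor$, $\beta_1=3/a$ and $\pi_1=\frac14$. The mean-peak version of Proposition D.1 gives $\delta\chi\le(12L+1)/a$. Since $n=2^\ell$, this covers all $w\le e^{ck}$.

*Part (a).* Put

$$\ell=\lceil\log_2(k+1)\rceil,\quad Q=2^\ell,\quad k_0=a^2\ell^3,\quad N=\lfloor k/k_0\rfloor,\quad D=\big\lfloor\sqrt{N/(a\ell)}\big\rfloor .$$

Tokens are the polynomials $y$ over $\mathbb F_Q$ of degree less than $D$, so $n=Q^D$. Fix distinct points $x_1,\dots,x_N\in\mathbb F_Q$. Take $k_0$ additive characters $\psi_1,\dots,\psi_{k_0}$ of $\mathbb F_Q$ from Lemma B.3, with average $b$.

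The signal vectors are $v_{i,j}(y)=\psi_j(y(x_i))$. There are $Nk_0\le k$ of them. Each has sum zero, because $y(x_i)$ is uniform on $\mathbb F_Q$. Thus

$$G_0(y,y')=\frac1N\sum_ib\big(y(x_i)+y'(x_i)\big).$$

Define

$$G_1(y,y')=\frac1N\#\{i:y(x_i)=y'(x_i)\},\qquad G_2=I .$$

For the first link, choose $(i,\omega)$ uniformly in $\{1,\dots,N\}\times\mathbb F_Q$ and set

$$A_1=\{y:y(x_i)=\omega\},\qquad f_1(y)=b\big(\omega+y(x_i)\big)-\mathbf 1_{A_1}(y).$$

Here $\#A_1=n/Q$, and summing over $\omega$ verifies (3). We may take $t_1=\ell$ and $\beta_1=3/(a\ell)$.

For the second link, choose $y$ uniformly and set $A_2=\{y\}$ and $f_2=(G_1-I)\mathbf 1_{\{y\}}$. Distinct tokens agree at fewer than $D$ points. We may therefore take $t_2=D\ell$ and $\beta_2=D/N$.

With $\pi_1=\pi_2=\frac18$,

$$\delta\chi\le\frac{3(9+\ell)}{a\ell}+\frac{D(9+D\ell)}N+\frac1a\le\frac{41}a .$$

Finally, $\log n=D\ell\log2$ is of order $a^{-3/2}\sqrt k/\log k$. This covers all $w\le\exp(c\sqrt k/\log k)$. □

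## E. Scope of the claims

The results do not contradict the theorems of [1]. They concern what happens when the admissibility hypothesis on the truncation is removed. The benchmark $\rho_k$ ranges over admissible students, and the teacher lies exactly in the dictionary family, as in Theorem H.2 of [1].

The rate in Corollary 3.3 is proved sharp only in the range stated there. At $w=k$, the upper bound $\sqrt{k\rho}$ exceeds the rate of our lower bound by a factor of order $\sqrt{\log k}$. We also leave open whether unrestricted readouts can require width $\exp(\Omega(k))$.

Linearity of the readout is essential to the lower bounds. Clipping the truncated SVD's logits to $[-B,B]$ cannot increase their squared error. By (1) and Lemma B.1(2), the clipped width-$k$ predictor has excess risk at most $e^{4B}\rho_k$. One coordinatewise nonlinearity after the readout thus restores the constant-factor guarantee.
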